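\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[A trace formula for Lyapunov exponents]{A Trace Formula for the Lyapunov Exponents of Stochastic Heat Equations with Switching and Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the sample Lyapunov exponents $\mu_1\geq\mu_2\geq\cdots$ of the Dirichlet heat equation with Markovian switching, multiplicative Wiener noise and multiplicative jumps. The coefficients are real and bounded, the jump factors are uniformly positive, and all of them may depend on the space variable. Let $\bar\mu_j$ be the eigenvalues of an explicit averaged Schr\"odinger operator. With no non-degeneracy assumption, we prove that: (i) on an interval, $\sum_j(\mu_j-\bar\mu_j)$ equals an explicit $H^{1/2}$ energy of the noise coefficients, although the analogous sum vanishes in finite dimensions; (ii) on a smooth bounded domain of higher dimension, for $C^2$ coefficients independent of the driving noise and for all values of an intensity parameter outside a set of logarithmic capacity zero, the exponents are finite and obey Weyl's law with the sharp remainder; (iii) under the conditions of (ii), the trace formula holds for Riesz means, the energy being measured along billiard trajectories.
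\end{abstract}

\maketitle

\section{Introduction}

The long-time behaviour of a linear stochastic partial differential equation (SPDE) is described by its sample Lyapunov exponents, and one would like to read them off from the coefficients. For background on equations with jumps and with regime switching, see Peszat and Zabczyk \cite{pz07} and Mao and Yuan \cite{my06}. A basic model is a body $\mathcal O\subset\mathbb R^d$ with cooled boundary, for instance a rod, in which a reaction releases heat in proportion to the temperature. If the reaction changes regime, fluctuates and receives sudden shocks, the temperature satisfies
\begin{equation}\label{model}
\begin{split}
dX(t)&=[AX(t)+\alpha(r(t),x)X(t)]dt+\sum_k\beta_k(r(t),x)X(t)dW_k(t)\\
&\quad+\int_{\mathbb Y}\gamma(r(t^-),x,y)X(t^-)\tilde N(dt,dy).
\end{split}
\end{equation}
Here $A$ is the Dirichlet Laplacian, with eigenvalues $-\lambda_j$, and $r(t)$ is an irreducible finite Markov chain with stationary distribution $(\pi_i)$, independent of the noise. The compensated Poisson measure $\tilde N$ has characteristic measure $\nu$.

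When the coefficients do not depend on $x$, the noise commutes with $A$. In this case Yuan and Bao \cite[Theorem 4.3]{yb11} found all the exponents (see also Kwieci\'nska \cite{k99} and Bao, Mao and Yuan \cite{bmy11}). They are $\mu_j=-\lambda_j+\bar q$, where
\begin{equation}\label{qbar}
\bar q=\sum_i\pi_i\Big(\alpha(i)-\frac12\sum_k\beta_k^2(i)+\int_{\mathbb Y}[\ln(1+\gamma(i,y))-\gamma(i,y)]\nu(dy)\Big).
\end{equation}
If the reaction is not uniform in space, \eqref{qbar} defines a function $\bar q(x)$. The natural guess for $\mu_j$ is then the $j$-th eigenvalue $\bar\mu_j$ of $A+\bar q$. The guess is wrong in general. For equations in $\mathbb R^n$, however, Liouville's formula shows that its errors add up to zero. That identity is the only obstruction to stabilization by noise in the theorem of Arnold, Crauel and Wihstutz \cite{acw83}. We ask what becomes of it, and of \eqref{qbar}, for the SPDE.

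Upper bounds for sums of Lyapunov exponents are classical, e.g., Constantin and Foias \cite{cf85}. Lower bounds are harder, because parabolic equations with bounded time-dependent coefficients can have solutions that decay faster than any exponential; see Meshkov \cite{m92}. Hairer and Rosati \cite{hr23} bounded the top exponent from below for non-degenerate noise on a torus. Hairer, Punshon-Smith, Rosati and Yi \cite{hpry24} and Stacy \cite{s26} did so for passive scalars in certain random flows. In one dimension, Chow, Lu and Mallet-Paret \cite{clm95} developed a Floquet theory for deterministic time-dependent coefficients. For a fixed potential, the regularized sum of the eigenvalues was computed by Gelfand and Levitan \cite{gl53}. We know of no trace formula in the literature for the Lyapunov spectrum of an SPDE with non-commuting noise, and of no Weyl law for it when $d\geq2$.

Our results concern real bounded coefficients with $1+\gamma$ uniformly positive. The precise conditions are in Section 2.

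(i) On $\mathcal O=(0,\pi)$ we prove the identity (Theorem \ref{rod})
\begin{equation}\label{introtrace}
\sum_{j=1}^\infty(\mu_j-\bar\mu_j)=\sum_i\pi_i\Big(\sum_k\mathcal E(\beta_k(i,\cdot))+\int_{\mathbb Y}\mathcal E\big(\ln(1+\gamma(i,\cdot,y))\big)\nu(dy)\Big),
\end{equation}
where $\mathcal E(\sum_mc_m\cos mx)=\frac18\sum_mmc_m^2$. The coefficients need only be measurable, and both sides may be $+\infty$. Thus Liouville's identity fails, by an explicit positive amount, as soon as the noise depends on $x$. The theorem allows stationary ergodic predictable coefficients, so it also applies to linearizations of nonlinear equations.

(ii) Let $d\geq2$, let $\mathcal O$ be smooth and bounded, and let the coefficients of \eqref{model} be $C^2$ in $x$. We scale them by an intensity parameter $z$. For all real $z$ outside a set of logarithmic capacity zero, $\mu_j=-\lambda_j+O(\lambda_j^{1/2})$. Moreover, the Riesz means of $\mu_j+\lambda_j$ converge to the spatial average of $\bar q$ for the scaled equation (Theorem \ref{domain}).

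(iii) Under the conditions of (ii), formula \eqref{introtrace} holds for suitably normalized Riesz means, and $\mathcal E$ becomes an $H^{1/2}$ energy along the billiard flow of $\mathcal O$. We do not know whether the exceptional set in (ii) and (iii) is empty.

The proofs rest on one Lyapunov function estimate. We apply the It\^o formula to $n$-dimensional volumes, measured in a norm that discounts the high modes, and obtain an asymptotically sharp upper bound for $\mu_1+\cdots+\mu_n$. The bound holds for complex $z$, and its main term is harmonic in $z$. The sum itself is subharmonic, and it equals the main term at $z=0$. This forces the matching lower bound off a set of capacity zero. On an interval the sum is also convex for real $z$, and this removes the exceptional set. The use of subharmonicity to bound Lyapunov exponents goes back to Herman \cite{h83}, and Christiansen \cite{c05} used it to obtain generic lower bounds for resonances.

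\section{Preliminaries}

Let $\mathcal O\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary, $H:=L^2(\mathcal O;\mathbb C)$, $A$ the Dirichlet Laplacian and $S(t):=e^{tA}$. Choose a real orthonormal basis with $-Ae_j=\lambda_je_j$ and $0<\lambda_1\leq\lambda_2\leq\cdots$. Let $P_n$ be the orthogonal projection onto the span of $e_1,\ldots,e_n$. Functions are identified with multiplication operators, and $\langle f\rangle$ is the mean of $f$ over $\mathcal O$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms.

On a filtered probability space satisfying the usual conditions, let $W_1,W_2,\ldots$ be independent real Wiener processes. Let $N$ be an independent Poisson random measure on $\mathbb R_+\times\mathbb Y$ with $\sigma$-finite intensity $dt\,\nu(dy)$. We consider
\begin{equation}\label{spde}
\begin{split}
dX(t)&=[A+\alpha(t)]X(t)dt+\sum_k\beta_k(t)X(t)dW_k(t)\\
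&\quad+\int_{\mathbb Y}\gamma(t,y)X(t^-)\tilde N(dt,dy),
\end{split}
\end{equation}
where $\alpha(t)$, $\beta_k(t)$ and $\gamma(t,y)>-1$ are real functions of $x$, jointly measurable and predictable. Put
\begin{equation*}
\ell:=\ln(1+\gamma),\qquad q:=\alpha-\frac12\sum_k\beta_k^2+\int_{\mathbb Y}(\ell-\gamma)d\nu,\qquad \bar q:=\mathbb Eq .
\end{equation*}
Our standing assumption is the following.
\begin{enumerate}
\item[({\it H1})] The coefficients and the increments of $(W,N)$ are jointly stationary, and ergodic under the unit time shift. For a constant $M\geq1$,
\begin{equation*}
\|\alpha(t)\|_\infty+\sum_k\|\beta_k(t)\|_\infty^2+\sup_y\|\ell(t,y)\|_\infty+\int_{\mathbb Y}\|\ell(t,y)\|_\infty^2\nu(dy)\leq M .
\end{equation*}
\end{enumerate}
When $d\geq2$, and only then, we also assume:
\begin{enumerate}
\item[({\it H2})] The coefficient processes are independent of $(W,N)$, and, with norms in $C^2(\overline{\mathcal O})$,
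\begin{equation*}
\mathbb E\Big[\|q\|_{C^2}^2+\sum_k\|\beta_k\|_{C^2}^2+\int_{\mathbb Y}\|\ell\|_{C^2}^2d\nu\Big]<\infty .
\end{equation*}
\end{enumerate}
For Eq. \eqref{model} with $r(0)$ distributed according to $(\pi_i)$, the stationarity, ergodicity and independence requirements hold, and $\bar q$ is given by \eqref{qbar}. Since all $\pi_i>0$, almost sure statements then hold for every initial state.

For $z\in\mathbb C$, the equation \emph{with intensity $z$} is obtained by replacing $(q,\beta_k,\ell)$ with $(zq,z\beta_k,z\ell)$. Its coefficients are
\begin{equation}\label{family}
\beta_k^z:=z\beta_k,\quad \gamma^z:=e^{z\ell}-1,\quad
\alpha^z:=zq+\frac{z^2}2\sum_k\beta_k^2+\int_{\mathbb Y}(e^{z\ell}-1-z\ell)d\nu .
\end{equation}
So $z=1$ gives \eqref{spde} and $z=0$ gives the heat equation. Let $U_z(s,t)f$ be the mild solution at time $t$ that starts from $f$ at time $s$. It exists and is unique by the usual Picard iteration, cf. \cite[Chapter 9]{pz07}.

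\begin{lemma}\label{flow}
For $0<t-s\leq1$, $U_z(s,t)$ is given by a random Hilbert--Schmidt operator. It has a version that is entire in $z$, and $\mathbb E\sup_{|z|\leq Z}\|U_z(s,t)\|_2^2<\infty$ for every $Z$.
\end{lemma}

\begin{proof}
Take $s=0$ and $|z|\leq Z$. Write the Picard series as $\sum_{m\geq0}U^m(t)$, where $U^0=S$ and $U^m$ is an $m$-fold iterated integral. Recall that $\|S(t)\|_2^2\leq Ct^{-d/2}$. If $d=1$, this bound is integrable and we iterate the inequality $\mathbb E\|U^m(t)\|_2^2\leq C\int_0^t\mathbb E\|U^{m-1}(s)\|_2^2ds$.

If $d\geq2$, condition on the coefficients. Let $\kappa_s$ be the measure $\delta_{\alpha^z(s)}+\sum_k\delta_{\beta^z_k(s)}+\int\delta_{\gamma^z(s,y)}\nu(dy)$ on bounded functions. Repeated use of the It\^o isometry and the Cauchy--Schwarz inequality bounds the conditional expectation of $\sum_j\|U^m(t)e_j\|_H^2$ by
\begin{equation*}
2^m\int_{0<s_1<\cdots<s_m<t}\int\|S(t-s_m)g_m\cdots S(s_2-s_1)g_1S(s_1)\|_2^2\prod_i\kappa_{s_i}(dg_i)ds_i .
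\end{equation*}
One of the $m+1$ semigroup factors has time at least $t/(m+1)$. Hence this is at most $C^{m+1}((m+1)/t)^{d/2}/m!$.

In both cases the series converges locally uniformly in $z$. It defines an entire function with values in the space of square integrable Hilbert--Schmidt operators, and its Taylor series is the required version.
\end{proof}

By uniqueness, $U_z(s,u)=U_z(t,u)U_z(s,t)$ a.s. for $s<t<u$. Let $\wedge^n$ denote the $n$-th exterior power. By the subadditive ergodic theorem, as $t\to\infty$ through the integers,
\begin{equation*}
F_n(z):=\lim\frac1t\mathbb E\ln\|\wedge^nU_z(0,t)\|=\lim\frac1t\ln\|\wedge^nU_z(0,t)\|\in[-\infty,\infty)\quad\mbox{a.s.}
\end{equation*}
The \emph{sample Lyapunov exponents} $\mu_1(z)\geq\mu_2(z)\geq\cdots$ are defined by $F_n=\mu_1+\cdots+\mu_n$, with $\mu_n:=-\infty$ if $F_n=-\infty$. They are the growth rates of the singular values of $U_z(0,t)$, and those of the multiplicative ergodic theorem \cite{r82}. For real $z$, let $\bar\mu_1(z)\geq\bar\mu_2(z)\geq\cdots$ be the eigenvalues of $A+z\bar q$. We omit the argument when $z=1$.

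We use the following facts from potential theory \cite{r95}. On a connected open set, a decreasing limit of subharmonic functions that is finite at one point is subharmonic. It equals $-\infty$ only on a Borel set of logarithmic capacity zero. A countable union of such sets has capacity zero, and so meets $\mathbb R$ in a Lebesgue null set.

\begin{lemma}\label{sub}
$F_n$ is subharmonic on $\mathbb C$, and $F_n(0)=-\sum_{j\leq n}\lambda_j$.
\end{lemma}

\begin{proof}
The value at $0$ is clear. By Lemma \ref{flow}, $\ln\|\wedge^nU_z(0,t)\|$ is subharmonic in $z$ and has an integrable upper bound on each compact set. So its expectation is subharmonic. Along $t=2^m$, these expectations divided by $t$ decrease to $F_n$.
\end{proof}

Finally we define the energy. For $(x,\theta)\in\mathcal M:=\mathcal O\times S^{d-1}$, let $x_t$ be the position at time $t$ of the unit speed billiard trajectory issued from $(x,\theta)$. The billiard flow $\phi^t$ is defined almost everywhere and preserves $dx\,d\theta$, where $d\theta$ is surface measure (counting measure if $d=1$). For real bounded $f$ set
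\begin{equation}\label{energy}
\mathcal E(f):=\frac1{4(2\pi)^{d+1}}\int_{\mathbb R}\int_{\mathcal M}\frac{|f(x_t)-f(x)|^2}{t^2}\,dx\,d\theta\,dt=\frac1{4(2\pi)^d}\int_{\mathbb R}|\tau|\,\sigma_f(d\tau).
\end{equation}
Here $\sigma_f$ is the even measure with Fourier transform $\int_{\mathcal M}f(x)f(x_t)dx\,d\theta$. On $(0,\pi)$ this reads
\begin{equation*}
\mathcal E(f)=\frac18\sum_{m\geq1}m\,c_m(f)^2,\qquad c_m(f):=\frac2\pi\int_0^\pi f(x)\cos mx\,dx .
\end{equation*}
The total energy of the noise is
\begin{equation*}
\mathcal A:=\mathbb E\Big[\sum_k\mathcal E(\beta_k)+\int_{\mathbb Y}\mathcal E(\ell)\,d\nu\Big]\in[0,\infty].
\end{equation*}

\section{An Upper Bound for Sums of Exponents}

In this section we compare $F_n$ with the value that Liouville's formula gives for the $n$-mode Galerkin equation. Write $P=P_n$ and $Q=I-P$. The kernel $P(x,x')$ is real and symmetric, so for a bounded complex function $g$,
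\begin{equation}\label{var}
v_n(g):=\|QgP\|_2^2=\|PgQ\|_2^2=\frac12\iint|g(x)-g(x')|^2P(x,x')^2dx\,dx' .
\end{equation}
In particular $v_n(\varphi\circ g)\leq\mathrm{Lip}(\varphi)^2v_n(g)$.

Fix $Z\geq2$ and let $\mathcal U:=\{z:|\re z|<Z,\ |\im z|<1/M\}$. In this section $C$ depends only on $M$ and $Z$. If $f$ is real, $\|f\|_\infty\leq M$ and $z\in\mathcal U$, then $\re e^{zf}\geq e^{-MZ}\cos1$. So every orthogonal compression of $e^{zf}$ has an inverse of norm at most $C$. Taking determinants and inverses on the range of $P$, we may therefore define the holomorphic function
\begin{equation*}
\Sigma_n(z,f):=\ln\det(Pe^{zf}P)-z\tr(Pf),\qquad \Sigma_n(0,f)=0 .
\end{equation*}
Differentiation gives
\begin{equation}\label{deriv}
\partial_z\Sigma_n(z,f)=\tr\big[(Pe^{zf}P)^{-1}Pe^{zf}QfP\big].
\end{equation}
Hence
\begin{equation}\label{sigbound}
|\Sigma_n(z,f)|\leq Cv_n(f),\qquad\partial_z\Sigma_n(0,f)=0,\qquad\partial_z^2\Sigma_n(0,f)=v_n(f).
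\end{equation}
Put
\begin{gather*}
a_n:=\mathbb Ev_n(q),\qquad b_n:=\mathbb E\Big[\sum_kv_n(\beta_k)+\int_{\mathbb Y}v_n(\ell)d\nu\Big],\\
\mathcal A_n(z):=\mathbb E\Big[\frac{z^2}2\sum_kv_n(\beta_k)+\int_{\mathbb Y}\Sigma_n(z,\ell)d\nu\Big],\\
L_n(z):=-\sum_{j\leq n}\lambda_j+z\tr(P\bar q)+\mathcal A_n(z).
\end{gather*}
The functions $\mathcal A_n$ and $L_n$ are holomorphic on $\mathcal U$, with $|\mathcal A_n|\leq Cb_n$ and $L_n(0)=F_n(0)$.

\begin{theorem}\label{upper}
Let $(H1)$ hold, and also $(H2)$ if $d\geq2$. There is a constant $C$ such that, for all $n\geq1$, $\lambda\in[\lambda_n,\lambda_{n+1}]$, $\epsilon\in(0,1]$, $w\geq C\epsilon^{-8}$ and $z\in\mathcal U$,
\begin{equation}\label{ub}
F_n(z)\leq\re L_n(z)+C\epsilon^2b_n+\frac{C(a_n+b_n)}{\epsilon^{16}w}+w\,\#\{j:|\lambda_j-\lambda|<w\}.
\end{equation}
\end{theorem}

\begin{remark}\label{det}
Apply the theorem to the deterministic equation with potential $\bar q$, and note that $v_n(\bar q)\leq a_n$. Together with Ky Fan's maximum principle, this shows that for real $z\in\mathcal U$ the number
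\begin{equation*}
\sum_{j\leq n}(\bar\mu_j(z)+\lambda_j)-z\tr(P\bar q)
\end{equation*}
lies between $0$ and $Ca_n/(\epsilon^{16}w)+w\,\#\{j:|\lambda_j-\lambda|<w\}$.
\end{remark}

\noindent{\bf Proof of Theorem \ref{upper}.}
Let $a_n(t)$, $b_n(t)$ and $L_n(z,t)$ be defined like $a_n$, $b_n$ and $L_n(z)$, from the coefficients at time $t$ and without taking expectations. They are bounded stationary processes.

\emph{Step 1: the Lyapunov function.} Let $G:=P+\epsilon Q$, which commutes with $A$. Fix $m>n$ and work on $P_mH$. For a bounded function $g$ put $\hat g:=GP_mgP_mG^{-1}$. Then
\begin{equation}\label{hat}
\begin{gathered}
\|\hat g\|\leq\epsilon^{-1}\|g\|_\infty,\qquad\|[\hat g,P]\|_2^2\leq2\epsilon^{-2}v_n(g),\\
P\hat gP=PgP,\qquad\|Q\hat gP\|_2^2\leq\epsilon^2v_n(g).
\end{gathered}
\end{equation}
Let $\hat\alpha,\hat\beta_k,\hat\gamma$ be obtained in this way from $\alpha^z,\beta_k^z,\gamma^z$. Note that $\|(I+\hat\gamma)^{-1}\|\leq C/\epsilon$.

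Take $n$ linearly independent solutions of the $m$-mode Galerkin equation, multiply them by $G$, and let $Y$ be the matrix with these columns. It solves the linear equation with coefficients $A+\hat\alpha$, $\hat\beta_k$ and $\hat\gamma$. It keeps rank $n$, because the jumps are invertible. Let $\Pi$ be the orthogonal projection onto its range, and let $V:=\det(Y^*Y)^{1/2}$. Define
\begin{gather*}
E:=\frac12\Big(\hat\alpha+\hat\alpha^*+\sum_k\hat\beta_k^*\hat\beta_k+\int_{\mathbb Y}\hat\gamma^*\hat\gamma\,d\nu\Big),\\
T_k:=\hat\beta_k+\hat\beta_k^*,\qquad T_y:=(I+\hat\gamma)^*(I+\hat\gamma)-I .
\end{gather*}
Then
\begin{equation*}
d(Y^*Y)=Y^*\Big(2(A+E)dt+\sum_kT_kdW_k+\int_{\mathbb Y}T_y\tilde N(dt,dy)\Big)Y,
\end{equation*}
and the It\^o formula yields
\begin{equation}\label{ito}
\begin{split}
d\ln V&=[\tr(\Pi A)+\Gamma(\Pi)]dt+\frac12\sum_k\tr(\Pi T_k)dW_k\\
&\quad+\frac12\int_{\mathbb Y}\ln\det(I+\Pi T_y\Pi)\tilde N(dt,dy).
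\end{split}
\end{equation}
Here, with $\varphi(s):=\ln(1+s)-s$,
\begin{equation*}
\Gamma(\Pi):=\tr(\Pi E)-\frac14\sum_k\tr\big[(\Pi T_k\Pi)^2\big]+\frac12\int_{\mathbb Y}\tr\varphi(\Pi T_y\Pi)\,d\nu .
\end{equation*}

\emph{Step 2: the drift at $\Pi=P$.} Let $J:=Pe^{z\ell}P$ and $K:=Q\hat\gamma P$. Expanding the definition gives
\begin{equation*}
\begin{split}
\Gamma(P)&=\re\tr(P\alpha^z)+\frac12\sum_k\Big(\|Q\hat\beta_kP\|_2^2-\re\tr\big[(P\beta_k^zP)^2\big]\Big)\\
&\quad+\int_{\mathbb Y}\Big(\frac12\ln\det(J^*J+K^*K)-\re\tr(P\gamma^z)\Big)d\nu .
\end{split}
\end{equation*}
We have $\ln\det(J^*J+K^*K)\leq2\ln|\det J|+\|KJ^{-1}\|_2^2$ and $\tr(P\beta_k^2)-\tr[(P\beta_kP)^2]=v_n(\beta_k)$. So \eqref{family} and \eqref{hat} give
\begin{equation}\label{atP}
\tr(PA)+\Gamma(P)\leq\re L_n(z,t)+C\epsilon^2b_n(t).
\end{equation}

\emph{Step 3: a Taylor estimate that is uniform in $n$ and $m$.} Let $h:=\|\Pi-P\|_2$. We claim that
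\begin{equation}\label{taylor}
\Gamma(\Pi)\leq\Gamma(P)+C\epsilon^{-8}\big((a_n(t)+b_n(t))^{1/2}h+h^2\big).
\end{equation}
By \eqref{var} and \eqref{hat},
\begin{equation*}
\|T_y\|\leq C\epsilon^{-2}\|\ell\|_\infty,\qquad\|[T_y,P]\|_2\leq C\epsilon^{-2}v_n(\ell)^{1/2},\qquad I+T_y\geq\epsilon^2/C .
\end{equation*}
The first two bounds also hold for $T_k$, with $\beta_k$ in place of $\ell$. On the range of $\ell$, the function $s\mapsto e^{zs}-1-zs$ has Lipschitz constant at most $C\|\ell\|_\infty$. Hence $(H1)$ and the Cauchy--Schwarz inequality give
\begin{equation*}
\|E\|\leq C\epsilon^{-2},\qquad\|[E,P]\|_2\leq C\epsilon^{-2}(a_n(t)+b_n(t))^{1/2}.
\end{equation*}

Let $\theta_i\in[0,\pi/2]$ be the principal angles between the ranges of $P$ and $\Pi$. Rotating through them, we write $\Pi=e^{\Theta}Pe^{-\Theta}$ with $\Theta^*=-\Theta$ and $P\Theta P=Q\Theta Q=0$. We have $\|\Theta\|_2^2=2\sum\theta_i^2$ and $h^2=2\sum\sin^2\theta_i$, so $\|\Theta\|_2\leq\pi h/2$.

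Let $T$ be one of $E,T_k,T_y$, and put $B_s:=Pe^{-s\Theta}Te^{s\Theta}P$. Then $B_1$ is unitarily equivalent to $\Pi T\Pi$, and $B_0'=PTQ\Theta P-P\Theta QTP$. Therefore
\begin{equation*}
\|B_0'\|_1\leq C\|[T,P]\|_2h,\qquad\|B_s'\|_2\leq C\|T\|h,\qquad\|B_s''\|_1\leq C\|T\|h^2 .
\end{equation*}
For $T=T_y$ we have
\begin{equation*}
\begin{split}
\frac d{ds}\tr\varphi(B_s)&=-\tr\big[B_s(I+B_s)^{-1}B_s'\big],\\
\frac{d^2}{ds^2}\tr\varphi(B_s)&=-\tr\big[B_s(I+B_s)^{-1}B_s''\big]-\tr\big[((I+B_s)^{-1}B_s')^2\big].
\end{split}
\end{equation*}
Taylor's formula now gives
\begin{equation*}
|\tr\varphi(B_1)-\tr\varphi(B_0)|\leq C\epsilon^{-4}\big(\|T\|\,\|[T,P]\|_2h+\|T\|^2h^2\big).
\end{equation*}
The same argument gives this bound for $\tr B_s^2$ when $T=T_k$. For $T=E$ we get $|\tr B_1-\tr B_0|\leq C(\|[E,P]\|_2h+\|E\|h^2)$. Summing over $k$ and integrating over $y$ proves \eqref{taylor}.

\emph{Step 4: dissipation.} Let $p_j:=|\langle e_j,(\Pi-P)e_j\rangle|\leq1$. The quantity inside the modulus is nonpositive for $j\leq n$ and nonnegative for $j>n$, and $\tr(\Pi-P)=0$. So $\sum_jp_j=2n-2\tr(\Pi P)=h^2$, and
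\begin{equation*}
\tr(PA)-\tr(\Pi A)=\sum_j|\lambda_j-\lambda|p_j\geq wh^2-w\,\#\{j:|\lambda_j-\lambda|<w\}.
\end{equation*}
Combine this with \eqref{atP} and \eqref{taylor}, and maximize over $h$. If $w\geq C\epsilon^{-8}$ with $C$ large, the drift in \eqref{ito} is at most $c(t)$. Here $c(t)$ is the right side of \eqref{ub} with $L_n(z,t)$, $a_n(t)$ and $b_n(t)$ in place of their means.

\emph{Step 5: from volumes to $F_n$.} The martingale integrands in \eqref{ito} are bounded by $C'\|\beta_k\|_\infty$ and $C'\|\ell\|_\infty$, where $C'$ may depend on $n$ and $\epsilon$ but not on $m$. After enlarging $C'$, the process
\begin{equation*}
V(t)^p\exp\Big(-p\int_1^tc(s)ds-C'p^2t\Big),\qquad t\geq1,
\end{equation*}
is thus a supermartingale for every $p\in(0,1]$. The operator $G$ changes volumes by a factor between $\epsilon^n$ and $1$. As $m\to\infty$, the Galerkin solutions converge in mean square to the mild solutions, by Gronwall's inequality. Let $\Psi=f_1\wedge\cdots\wedge f_n$ with $f_i$ orthonormal and $\mathcal F_1$-measurable. Fatou's lemma gives
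\begin{equation}\label{moment}
\mathbb E\Big[\|\wedge^nU_z(1,t)\Psi\|^pe^{-p\int_1^tc(s)ds}\,\Big|\,\mathcal F_1\Big]\leq\epsilon^{-np}e^{C'p^2t}.
\end{equation}

By Lemma \ref{flow}, $U_z(0,1)$ is a product of arbitrarily many Hilbert--Schmidt operators. So its singular values are a.s. $p$-summable, and so are the singular values $s_i$ of $\wedge^nU_z(0,1)$. The corresponding left singular vectors $\Psi_i$ can be chosen of the form allowed in \eqref{moment}, and
\begin{equation*}
\|\wedge^nU_z(0,t)\|^p\leq\sum_is_i^p\|\wedge^nU_z(1,t)\Psi_i\|^p .
\end{equation*}
By \eqref{moment}, Markov's inequality, the Borel--Cantelli lemma and the ergodic theorem, $F_n(z)\leq\mathbb Ec(1)+C'p$. Letting $p\to0$ completes the proof. \qed

\section{The Trace Formula on an Interval}

In this section $\mathcal O=(0,\pi)$, so that $\lambda_j=j^2$ and $e_j=\sqrt{2/\pi}\sin jx$.

\begin{theorem}\label{rod}
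Let $(H1)$ hold. Then all sample Lyapunov exponents of Eq. \eqref{spde} on $(0,\pi)$ are finite, and
\begin{equation}\label{trace1}
\lim_{n\to\infty}\sum_{j=1}^n(\mu_j-\bar\mu_j)=\mathcal A\in[0,\infty].
\end{equation}
If $\mathcal A<\infty$, then $\mu_j=-j^2+\langle\bar q\rangle+o(1)$. If $\bar q$ is Lipschitz continuous, then
\begin{equation}\label{gl}
\sum_{j=1}^\infty\big(\mu_j+j^2-\langle\bar q\rangle\big)=\frac{\langle\bar q\rangle}2-\frac{\bar q(0)+\bar q(\pi)}4+\mathcal A .
\end{equation}
\end{theorem}

\begin{remark}
For a fixed potential without noise, \eqref{gl} is the formula of Gelfand and Levitan \cite{gl53}. The new term $\mathcal A$ vanishes exactly when the Wiener and jump coefficients are a.e. constant in $x$. In every other case some exponent is strictly larger than its averaged prediction $\bar\mu_j$. For Eq. \eqref{model}, $\mathcal A$ involves the chain only through $(\pi_i)$, so speeding up the switching leaves the sum unchanged. A rescaling of time shows that $\mathcal A$ is also unchanged when $A$ is multiplied by a positive conductivity, however small.
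\end{remark}

We need two lemmas. The first is a form of Kingman's convexity theorem for positive matrices \cite{k61}.

\begin{lemma}\label{convex}
$F_n$ is finite and convex on $\mathbb R$.
\end{lemma}

\begin{proof}
Let $\xi$ be a Brownian motion with generator $\partial_x^2$, killed at $0$ and $\pi$ and independent of everything else. Write $\mathbf E_x$ for the expectation over $\xi$, with killed paths contributing zero. Put
\begin{equation*}
\mathcal H_t(\xi):=\int_0^tq(s,\xi_s)ds+\sum_k\int_0^t\beta_k(s,\xi_s)dW_k+\int_0^t\int_{\mathbb Y}\ell(s,\xi_s,y)\tilde N(ds,dy).
\end{equation*}
By the It\^o formula, $e^{z\mathcal H_t}$ solves the scalar linear equation with the coefficients \eqref{family} evaluated along $\xi$. The Markov property, the stochastic Fubini theorem and the uniqueness of mild solutions give the Feynman--Kac formula
\begin{equation*}
\int_0^\pi g\,U_z(0,t)f\,dx=\int_0^\pi f(x)\mathbf E_x\big[g(\xi_t)e^{z\mathcal H_t(\xi)}\big]dx .
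\end{equation*}

Identify $\wedge^nH$ with $L^2(\mathcal C)$, where $\mathcal C:=\{0<x_1<\cdots<x_n<\pi\}$, and take $n$ independent paths $\boldsymbol\xi=(\xi^1,\ldots,\xi^n)$. Exchanging two paths after the first collision preserves the law of $\boldsymbol\xi$. It also preserves $\sum_i\mathcal H_t(\xi^i)$, whose integrands are symmetric in the paths, and it changes the sign of an antisymmetric function of $\boldsymbol\xi_t$. So colliding paths cancel, as in Karlin and McGregor \cite{km59}, and
\begin{equation*}
\int_{\mathcal C}\Psi'\,\wedge^nU_z(0,t)\Psi\,d\mathbf x=\int_{\mathcal C}\Psi(\mathbf x)\mathbf E_{\mathbf x}\Big[\Psi'(\boldsymbol\xi_t)e^{z\sum_i\mathcal H_t(\xi^i)};\ \boldsymbol\xi_{[0,t]}\subset\mathcal C\Big]d\mathbf x .
\end{equation*}
For real $z$ the operator thus preserves positivity. Its norm is the supremum of this expression over a countable dense set of nonnegative unit vectors $\Psi,\Psi'$. By H\"older's inequality the norm is log-convex in $z$, so $F_n$ is convex. Finally, $F_n(z)+F_n(-z)\geq2F_n(0)>-\infty$ and $F_n(-z)<\infty$.
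\end{proof}

The second lemma is the strong Szeg\H o theorem for the symplectic group; see Johansson \cite{j97} and Diaconis and Evans \cite{de01}. We derive the version we need.

\begin{lemma}\label{szego1}
Let $f$ be real and bounded. Then $v_n(f)=o(n)$, $v_n(f)\leq8\mathcal E(f)$ and $v_n(f)\to2\mathcal E(f)\in[0,\infty]$. If $\mathcal E(f)<\infty$, then $\Sigma_n(z,f)\to z^2\mathcal E(f)$ for real $z$.
\end{lemma}

\begin{proof}
With $c_m=c_m(f)$,
\begin{equation*}
v_n(f)=\frac14\sum_{j\leq n<k}(c_{k-j}-c_{k+j})^2\leq\sum_{m\geq1}\min(m,n)c_m^2 ,
\end{equation*}
which gives the first two claims. Keeping only the terms with $k-j$ below a fixed bound, and using $c_m\to0$, we get $\liminf v_n(f)\geq2\mathcal E(f)$. For a cosine polynomial, $v_n(f)=2\mathcal E(f)$ when $n$ is large. The seminorms $v_n^{1/2}$ are dominated by $(8\mathcal E)^{1/2}$, so the third claim follows.

Let $(x_1,\ldots,x_n)$ have density $\det(e_j(x_i))^2/n!$, and put $\zeta_n:=\sum_if(x_i)-\tr(P_nf)$. Andr\'eief's identity gives $\mathbb Ee^{z\zeta_n}=e^{\Sigma_n(z,f)}$. In particular $\zeta_n$ has mean $0$ and variance $v_n(f)$. The $x_i$ are the eigenangles of a Haar distributed $2n\times2n$ unitary symplectic matrix. By Diaconis and Shahshahani \cite{ds94}, the centred traces $2\sum_i\cos mx_i$ converge jointly to independent normal variables with variances $m$. Approximating $f$ by cosine polynomials and using the variance bound, we see that $\zeta_n$ converges in law to a centred normal variable with variance $2\mathcal E(f)$. By \eqref{sigbound}, with $M$ and $Z$ large enough, $\mathbb Ee^{2z\zeta_n}$ is bounded. So $e^{z\zeta_n}$ is uniformly integrable, and the last claim follows.
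\end{proof}

\noindent{\bf Proof of Theorem \ref{rod}.}
The exponents are finite by Lemma \ref{convex}. Lemma \ref{szego1}, the bound $v_n(f)\leq n\|f\|_\infty^2$, dominated convergence and Fatou's lemma give $a_n=o(n)$ and $b_n\to2\mathcal A$.

Take $Z=2$, $\lambda=n^2+n$ and $w=n$ in Theorem \ref{upper}. Then the last term of \eqref{ub} vanishes. Letting $\epsilon=\epsilon_n\to0$ slowly enough, we find numbers $\eta_n\to0$ such that, for large $n$,
\begin{equation*}
u_n:=\frac{F_n-\re L_n}{1+b_n}-\eta_n\leq0\quad\mbox{on }\mathcal U .
\end{equation*}
The function $u_n$ is subharmonic by Lemma \ref{sub}, and $u_n(0)=-\eta_n$.

From any subsequence we can extract a further one with two properties. First, $\sum_n\eta_n<\infty$. Second, by Montel's theorem, $\mathcal A_n/(1+b_n)$ converges locally uniformly to a holomorphic function $g$. Along this subsequence $\sum_nu_n$ is subharmonic and finite at $0$. So $u_n\to0$ off a set of capacity zero, and in particular on a dense subset of $(-2,2)$. For real $z$ put
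\begin{equation*}
G_n(z):=F_n(z)+\sum_{j\leq n}j^2-z\tr(P_n\bar q).
\end{equation*}
The functions $G_n/(1+b_n)$ are convex by Lemma \ref{convex}, and they converge to $g$ on a dense subset of $(-2,2)$. Therefore they converge to $g$ at every point of $(-2,2)$, and $g$ is convex there.

If $\mathcal A<\infty$, Lemma \ref{szego1} and \eqref{sigbound} give $\mathcal A_n(1)\to\mathcal A$, so $G_n(1)\to\mathcal A$. If $\mathcal A=\infty$, then $b_n\to\infty$, and \eqref{sigbound} gives $g(0)=g'(0)=0$ and $g''(0)=1$. Convexity forces $g(1)>0$, so $G_n(1)\to\infty$. As the first subsequence was arbitrary,
\begin{equation}\label{Gn}
G_n(1)=\sum_{j\leq n}\Big(\mu_j+j^2-\langle\bar q\rangle+\frac12c_{2j}(\bar q)\Big)\longrightarrow\mathcal A .
\end{equation}

By Remark \ref{det} with $\epsilon=1$, we have $\sum_{j\leq n}(\bar\mu_j+j^2)-\tr(P_n\bar q)\to0$. This proves \eqref{trace1}. If $\mathcal A<\infty$, the terms in \eqref{Gn} tend to zero, which gives the asymptotics of $\mu_j$. If $\bar q$ is Lipschitz, its cosine series converges at $0$ and $\pi$. Then $\sum_{j\geq1}c_{2j}(\bar q)=\frac12(\bar q(0)+\bar q(\pi))-\langle\bar q\rangle$, and \eqref{gl} follows. \qed

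\medskip
We illustrate Theorem \ref{rod} with a linear and a nonlinear equation.

\begin{example}
Let $r(t)$ have two states. In state $1$ the rod obeys the Stratonovich equation $dX=X_{xx}dt+\sigma\cos x\,X\circ dW$. In state $2$ it obeys the heat equation, except that at the jump times of a Poisson process of rate $\kappa$ the temperature is multiplied by $1+a^2-2a\cos x$, where $|a|<1$. Then $q=0$ in state $1$ and $q=\kappa\ell$ in state $2$, with
\begin{equation*}
\ell(x)=-2\sum_{m\geq1}\frac{a^m}m\cos mx .
\end{equation*}
Hence $\langle\bar q\rangle=0$, $\mathcal E(\sigma\cos x)=\sigma^2/8$, and $\mathcal E(\ell)=-\frac14(\ell(0)+\ell(\pi))=-\frac12\ln(1-a^2)$. By \eqref{gl}, whatever the switching rates,
\begin{equation*}
\sum_{j=1}^\infty(\mu_j+j^2)=\frac{\pi_1\sigma^2}8-\pi_2\kappa\ln(1-a^2).
\end{equation*}
\end{example}

\begin{example}
Consider, on $(0,\pi)$ with Dirichlet conditions,
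\begin{equation*}
du=[u_{xx}+f(x,u,r(t))]dt+g(x,u,r(t))dW+\int_{\mathbb Y}h(x,u(t^-),r(t^-),y)\tilde N(dt,dy).
\end{equation*}
Let $f,g,h$ be $C^1$ in $u$. Suppose that $f_u$ and $g_u$ are bounded, that $h_u>-1$, and that $|\ln(1+h_u)|$ is dominated by a function of $y$ that is bounded and in $L^2(\nu)$. Let $u$ be an adapted c\`adl\`ag solution such that $(u,r)$ and the noise increments are jointly stationary, and ergodic under the unit shift. The linearization at $u$ is Eq. \eqref{spde} with $\alpha=f_u$, $\beta=g_u$ and $\gamma=h_u$, evaluated along $(u(t^-),r(t^-))$. It satisfies $(H1)$. So its Lyapunov exponents obey
\begin{equation*}
\sum_{j=1}^\infty(\mu_j-\bar\mu_j)=\mathbb E\Big[\mathcal E(g_u)+\int_{\mathbb Y}\mathcal E\big(\ln(1+h_u)\big)d\nu\Big].
\end{equation*}
\end{example}

\section{Weyl's Law and the Trace Formula in Higher Dimensions}

In this section $d\geq2$. Write $\rho_j:=\lambda_j^{1/2}$ and $n(R):=\#\{j:\rho_j\leq R\}$. Constants may now depend on $\mathcal O$.

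\begin{theorem}\label{domain}
Let $(H1)$ and $(H2)$ hold. There is a set $\mathcal Z\subset\mathbb R$ of logarithmic capacity zero such that, for every $z\in\mathbb R\setminus\mathcal Z$, the equation with intensity $z$ has the following properties:
\begin{enumerate}
\item[(i)] All $\mu_j(z)$ are finite, and $\mu_j(z)=-\lambda_j+O(\lambda_j^{1/2})$. If the periodic billiard trajectories in $\mathcal O$ form a null set, the error is $o(\lambda_j^{1/2})$.
\item[(ii)] As $R\to\infty$,
\begin{equation*}
\frac{\sum_j(R-\rho_j)_+(\mu_j(z)+\lambda_j)}{\sum_j(R-\rho_j)_+}\longrightarrow z\langle\bar q\rangle .
\end{equation*}
\item[(iii)] As $R\to\infty$,
\begin{equation}\label{traced}
\frac d{R^d}\sum_j(R-\rho_j)_+\big(\mu_j(z)-\bar\mu_j(z)\big)\longrightarrow z^2\mathcal A<\infty .
\end{equation}
\end{enumerate}
For $z\in\mathcal Z$, the upper limit of the left side of \eqref{traced} is at most $z^2\mathcal A$.
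\end{theorem}

\begin{remark}
By (i), $\#\{j:\mu_j(z)\geq-R^2\}=n(R)+O(R^{d-1})$. Under the condition on periodic trajectories the error is $o(R^{d-1})$. In that case the Lyapunov spectrum has the same two-term Weyl law as $A$, and it determines both the volume and the surface area of $\mathcal O$. The theorem does not decide whether a prescribed $z\neq0$ lies in $\mathcal Z$.
\end{remark}

We use three known facts about the Dirichlet Laplacian. Let $D:=(-A)^{1/2}$, $P^R:=P_{n(R)}$ and $Q^R:=I-P^R$. For an operator $B$, put $B(t):=e^{itD}Be^{-itD}$ and $B_{jk}:=\langle e_j,Be_k\rangle$. An \emph{interior operator} is a classical pseudodifferential operator of order $0$ whose kernel has compact support in $\mathcal O\times\mathcal O$. Let $\omega_d:=1/(d(2\pi)^d)$.
\begin{enumerate}
\item[(W)] $n(R)=\omega_d|\mathcal M|R^d+O(R^{d-1})$ (Seeley \cite{s80}). If the periodic billiard trajectories form a null set, the remainder is $c|\partial\mathcal O|R^{d-1}+o(R^{d-1})$ with $c=c(d)\neq0$ (Ivrii \cite{i80}).
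\item[(L)] If $B$ is an interior operator with principal symbol $b$, then $R^{-d}\tr(P^RB)\to\omega_d\int_{\mathcal M}b$.
\item[(E)] Let $\mathcal M_t\subset\mathcal M$ consist of the points whose trajectory on $[-|t|,|t|]$ has finitely many reflections, all transversal, and has both ends in $\mathcal O$. This set is open and has full measure. If an interior operator $B$ has microsupport in $\mathcal M_t$, then $B(t)$ is the sum of a compact operator and an interior operator with principal symbol $b\circ\phi^t$.
\end{enumerate}
Facts (L) and (E) are the local Weyl law and Egorov's theorem for billiards; see Zelditch and Zworski \cite{zz96}, and also G\'erard and Leichtnam \cite{gl93}.

Let $\mathfrak A$ be the Banach $*$-algebra of bounded operators $B$ such that $[D,B]$, the operator with matrix $(\rho_j-\rho_k)B_{jk}$, is bounded. For $B\in\mathfrak A$,
\begin{equation}\label{avg}
\int_0^R\|Q^\rho BP^\rho\|_2^2d\rho\leq\sum_{\rho_k\leq R}\sum_j(\rho_j-\rho_k)_+|B_{jk}|^2\leq\|BP^R\|_2\,\|[D,B]P^R\|_2 .
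\end{equation}
Splitting the sum over $k$ at $\rho_k=R-R^{1/2}$ and using (W), we also get
\begin{equation}\label{off}
\|Q^RBP^R\|_2^2\leq CR^{d-1/2}\big(\|B\|^2+\|[D,B]\|^2\big),\qquad R\geq1 .
\end{equation}
Let $\mathfrak N:=\{B\in\mathfrak A:\|BP^R\|_2^2=o(R^d)\}$. This is a closed left ideal. By \eqref{off} it is stable under adjoints, so it is a two-sided ideal.

\begin{lemma}\label{commute}
Let $f\in C^2(\overline{\mathcal O})$ be real. Then $\|[D,f]\|\leq C\|f\|_{C^2}$. For all $s$ and $t$ we have $[f(s),f(t)]\in\mathfrak N$, and
\begin{equation}\label{corr}
R^{-d}\tr\big(P^Rf\,f(t)\big)\longrightarrow\omega_d\int_{\mathcal M}f(x)f(x_t)\,dx\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $T:=[A,f]=2\nabla f\cdot\nabla+\Delta f$. The operators $TD^{-1}$ and $D^{-1}T=-(TD^{-1})^*$ have norm at most $C\|f\|_{C^2}$. By interpolation, so does $D^{-1/2}TD^{-1/2}$. Multiplying its matrix entrywise by $(\rho_j\rho_k)^{1/2}/(\rho_j+\rho_k)$ gives the matrix of $-[D,f]$. This multiplier is positive semidefinite with diagonal $1/2$, so Schur's theorem proves the first claim.

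For the other claims we may take $s=0$ and, by uniform approximation, $f$ smooth. Given $\eta>0$, choose an interior operator $\Xi$ with microsupport in $\mathcal M_t$ whose symbol is within $\eta$ of $1$ in $L^2(\mathcal M)$. Put $B:=f\Xi$. Since $e^{itD}$ commutes with $P^R$, (W) and (L) give
\begin{equation*}
\limsup_{R\to\infty}R^{-d/2}\|(f(t)-B(t))P^R\|_2\leq C\|f\|_\infty\eta .
\end{equation*}
By \eqref{off}, a bound of order $\eta$ also holds with $fP^R$ in place of $P^R$. By (E), $[B(t),f]$ is compact, and a compact operator $K$ satisfies $\|KP^R\|_2^2=o(R^d)$. By (E) and (L), the limit of $R^{-d}\tr(P^RfB(t))$ is within $O(\eta)$ of the right side of \eqref{corr}. Now let $\eta\to0$.
\end{proof}

The next lemma is an averaged strong Szeg\H o theorem. For closed manifolds, theorems of this type are due to Guillemin and Okikiolu \cite{go97} and Laptev, Robert and Safarov \cite{lrs98}. The proof adapts the Wiener--Hopf factorization used for Toeplitz determinants, e.g., Widom \cite{w76}.

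\begin{lemma}\label{szegod}
Let $f\in C^2(\overline{\mathcal O})$ be real. Then $\int_0^Rv_{n(\rho)}(f)d\rho\leq C\|f\|_{C^2}^2R^d$, and
\begin{equation}\label{varlim}
\frac d{R^d}\int_0^Rv_{n(\rho)}(f)\,d\rho\longrightarrow2\mathcal E(f).
\end{equation}
If $\|f\|_\infty\leq M$ and $z\in\mathcal U$, then
\begin{equation}\label{siglim}
\frac d{R^d}\int_0^R\Sigma_{n(\rho)}(z,f)\,d\rho\longrightarrow z^2\mathcal E(f).
\end{equation}
\end{lemma}

\begin{proof}
The bound follows from \eqref{avg}. For $B=f$, the first inequality in \eqref{avg} loses at most $\|Q^RfP^R\|_2\|[D,f]P^R\|_2=o(R^d)$. The measures
\begin{equation*}
R^{-d}\sum_{\rho_k\leq R}\sum_j|f_{jk}|^2\delta_{\rho_j-\rho_k}
\end{equation*}
have bounded second moments. By \eqref{corr} and L\'evy's continuity theorem they converge weakly to $\omega_d\sigma_f$. Integrating the function $\tau_+$ and using \eqref{energy} gives \eqref{varlim}.

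To prove \eqref{siglim} we split $f$ by frequency. From now on $C$ may depend on $f$. Let $\psi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $\delta=2^{-m}$ with $m\geq1$, put
\begin{equation*}
\chi(\tau):=1_{\{\tau>0\}}\big(\psi(\delta\tau)-\psi(\tau/\delta)\big)=\int_{\mathbb R}\check\chi(t)e^{it\tau}dt .
\end{equation*}
Then $0\leq\chi\leq1$, and $\chi=1$ on $[2\delta,1/\delta]$. Also $\chi$ is a sum of $2m$ dilates of one smooth bump, so $\int|\check\chi|\leq C\ln(1/\delta)$. Define
\begin{equation*}
f_+:=\int_{\mathbb R}\check\chi(t)f(t)dt,\qquad f_-:=f_+^*,\qquad f_0:=f-f_+-f_- .
\end{equation*}
These operators lie in $\mathfrak A$ and have operator norm at most $C\ln(1/\delta)$. By Lemma \ref{commute} and dominated convergence, they commute modulo $\mathfrak N$. The matrix of $f_+$ is $\chi(\rho_j-\rho_k)f_{jk}$. So, writing $P=P^\rho$ and $Q=Q^\rho$,
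\begin{equation}\label{tri}
Pf_+Q=0,\qquad Qf_-P=0 .
\end{equation}

For a family of operators $T=T_\rho$, put $\mathsf s(T)^2:=\limsup_{R\to\infty}R^{-d}\int_0^R\|T_\rho\|_2^2d\rho$. By \eqref{avg}, $\mathsf s(QBP)$ and $\mathsf s(PBQ)$ are finite for $B\in\mathfrak A$ and vanish for $B\in\mathfrak N$. Since $\tau(1-\chi(\tau))^2\leq2\delta+\delta\tau^2$ for $\tau>0$, \eqref{avg} also gives
\begin{equation}\label{small}
\mathsf s([f_0,P])\leq C\delta^{1/2}.
\end{equation}

Let $z\in[-1,1]$, and set
\begin{equation*}
Y:=(Pe^{zf}P)^{-1}Pe^{zf}Q,\qquad\widetilde Y:=e^{-zf_-}Pe^{zf_-}-P .
\end{equation*}
By \eqref{deriv}, $\partial_z\Sigma_{n(\rho)}(z,f)=\tr(YQfP)$. By \eqref{tri}, $\widetilde Y=P\widetilde YQ$. Moreover $Q-\widetilde Y=e^{-zf_-}Qe^{zf_-}$, so
\begin{equation*}
(Pe^{zf}P)(Y-\widetilde Y)=Pe^{zf}e^{-zf_-}Qe^{zf_-}.
\end{equation*}
Modulo $\mathfrak N$ we have $e^{zf}e^{-zf_-}=e^{zf_+}e^{zf_0}$. By \eqref{tri},
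\begin{equation*}
\|Pe^{zf_+}e^{zf_0}Q\|_2=\|Pe^{zf_+}Pe^{zf_0}Q\|_2\leq e^{|z|(\|f_+\|+\|f_0\|)}\|[f_0,P]\|_2 .
\end{equation*}
Together with \eqref{small}, this yields
\begin{equation}\label{YY}
\mathsf s(Y-\widetilde Y)\leq C\delta^{1/2-C|z|}.
\end{equation}

Next, $[P,f_-]=Pf_-Q$ by \eqref{tri}. Differentiating $\widetilde Y$ in $z$ therefore gives
\begin{equation*}
\begin{split}
\tr(\widetilde YQfP)=\tr(\widetilde Yf)&=\int_0^z\tr\big(Pf_-Q\,e^{uf_-}fe^{-uf_-}\big)du\\
&=z\tr(Pf_-QfP)+\tr(Pf_-QBP),
\end{split}
\end{equation*}
where $B:=\int_0^z(e^{uf_-}fe^{-uf_-}-f)du\in\mathfrak N$. Also $Pf_-Q=PfQ-Pf_0Q$. From \eqref{small}, \eqref{YY} and the Cauchy--Schwarz inequality we conclude that
\begin{equation*}
\limsup_{R\to\infty}R^{-d}\int_0^R\big|\partial_z\Sigma_{n(\rho)}(z,f)-z\,v_{n(\rho)}(f)\big|d\rho\leq C\delta^{1/2-C|z|}.
\end{equation*}
The left side does not depend on $\delta$, so it vanishes for small real $z$.

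By \eqref{sigbound}, the left sides of \eqref{siglim} form a bounded family of holomorphic functions on $\mathcal U$ that vanish at $0$. By the last display and \eqref{varlim}, every limit function has derivative $2z\mathcal E(f)$ for small real $z$. So every limit function equals $z^2\mathcal E(f)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{domain}.}
It suffices to treat $z\in(-Z,Z)$ and to take the union of the exceptional sets over integers $Z\geq2$. By Lemma \ref{szegod}, $(H2)$ and dominated convergence, $\mathcal A<\infty$ and
\begin{equation}\label{Alim}
\int_0^R(a_{n(\rho)}+b_{n(\rho)})d\rho=O(R^d),\qquad\frac d{R^d}\int_0^R\mathcal A_{n(\rho)}(z)d\rho\to z^2\mathcal A .
\end{equation}

For $\rho$ larger than some $\rho_*$, apply Theorem \ref{upper} with $n=n(\rho)$, $\lambda=\rho^2$, $w=\rho^{1/3}$ and $\epsilon=\rho^{-1/54}$. This gives $F_{n(\rho)}\leq\re L_{n(\rho)}+\eta(\rho)$ on $\mathcal U$, where
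\begin{equation*}
\eta(\rho):=C\rho^{-1/27}(a_{n(\rho)}+b_{n(\rho)})+\rho^{1/3}\#\{j:|\lambda_j-\rho^2|<\rho^{1/3}\}.
\end{equation*}
As $\rho$ ranges over $[R,2R]$, only $O(R^d)$ indices $j$ are counted, each on a set of length $O(R^{-2/3})$. So $\int_R^{2R}\eta\,d\rho=O(R^{d-1/27})$, and $\int_{\rho_*}^\infty\rho^{-d}\eta\,d\rho<\infty$. Together with Remark \ref{det}, \eqref{Alim} and the identity
\begin{equation}\label{riesz}
\sum_j(R-\rho_j)_+t_j=\int_0^R\sum_{j\leq n(\rho)}t_j\,d\rho ,
\end{equation}
this proves the bound on the upper limit for every real $z$.

Now consider
\begin{equation*}
u(z):=\int_{\rho_*}^\infty\rho^{-d}\big(F_{n(\rho)}(z)-\re L_{n(\rho)}(z)-\eta(\rho)\big)d\rho,\qquad z\in\mathcal U .
\end{equation*}
The integrand is nonpositive, so by Lemma \ref{sub}, $u$ is a decreasing limit of subharmonic functions. Also $u(0)=-\int_{\rho_*}^\infty\rho^{-d}\eta\,d\rho$ is finite. Hence $\{u=-\infty\}$ has capacity zero.

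Fix a real $z$ outside this set. Then $F_n(z)$ is finite for infinitely many $n$, hence for all $n$. Moreover $\rho^{-d}|F_{n(\rho)}(z)-L_{n(\rho)}(z)|$ is integrable at infinity. Kronecker's lemma and Remark \ref{det} give
\begin{equation}\label{main}
\int_0^R\Big|\sum_{j\leq n(\rho)}\big(\mu_j(z)-\bar\mu_j(z)\big)-\mathcal A_{n(\rho)}(z)\Big|d\rho=o(R^d).
\end{equation}
With \eqref{Alim} and \eqref{riesz}, this proves (iii).

By (iii) and Remark \ref{det}, the numerator in (ii) is $z\int_0^R\tr(P^\rho\bar q)d\rho+O(R^d)$. The denominator is $\int_0^Rn(\rho)d\rho$, which has order $R^{d+1}$. By (L) and (W), $\tr(P^\rho\bar q)/n(\rho)\to\langle\bar q\rangle$. This proves (ii).

It remains to prove the estimates in (i). Let $s>0$ satisfy
\begin{equation}\label{window}
\liminf_{R\to\infty}R^{1-d}\big(n(R+s)-n(R)\big)>0 .
\end{equation}
By (W) this holds for large $s$, and for every $s>0$ under the condition on periodic trajectories. By \eqref{off}, $|\mathcal A_{n(\rho)}|\leq Cb_{n(\rho)}=o(\rho^d)$. So \eqref{main} provides points $\rho'\in[\rho_j,\rho_j+s]$ and $\rho''\in[\rho_j+2s,\rho_j+3s]$ with
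\begin{equation*}
\sum_{n(\rho')<k\leq n(\rho'')}\big(\mu_k(z)-\bar\mu_k(z)\big)=o(\rho_j^d).
\end{equation*}
By \eqref{window}, this sum has at least $c\rho_j^{d-1}$ terms for some $c>0$. For each of them, $\mu_k(z)\leq\mu_j(z)$ and $\bar\mu_k(z)\geq-(\rho_j+3s)^2-|z|\,\|\bar q\|_\infty$. Averaging gives
\begin{equation*}
\mu_j(z)\geq-\lambda_j-(6s+o(1))\rho_j .
\end{equation*}
The intervals $[\rho_j-3s,\rho_j-2s]$ and $[\rho_j-s,\rho_j)$ give in the same way $\mu_j(z)\leq-\lambda_j+(6s+o(1))\rho_j$. Both assertions of (i) follow. \qed

\end{document}
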